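# Nearly Maximally Sparse Beamforming Arrays From Number Fields

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how few isotropic elements, placed anywhere in the plane ($m=1$) or in space ($m=2$), can form one narrowband beam of half-width $\Delta$ with sidelobes at most $\epsilon$. When $\epsilon\le\Delta^{m/2}$, a flat array facing the beam needs at least a constant times $\Delta^{-m}$ elements. We show that an array with depth needs only $\Delta^{-m/2-o(1)}$ as $\Delta\to0$, provided $\log(1/\epsilon)=\Delta^{-o(1)}$. The arrays are explicit, all shades are positive, and the elements are at least a quarter wavelength apart. With at most $N$ elements they reach directivity $N^{2-o(1)}$ in their design direction, both in the plane and in space. Conversely, if the sum of the shade magnitudes is bounded and $\epsilon\le\Delta^{m/2}$, an array of any shape needs at least $\Delta^{-0.4995m+o(1)}$ elements. Under these conditions the growth exponent of the maximally sparse array is therefore determined to one part in a thousand.

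## 1. Introduction

Consider $N$ transparent isotropic elements at positions $r_j\in\mathbb R^{m+1}$, measured in wavelengths, where $m=1$ or $2$. Write $e(x)=e^{2\pi ix}$. With complex shades $a_j$ and look direction $s_0$, the response in the direction of a unit vector $s$ is

$$F(s)=\sum_{j=1}^N a_j\,e\big(r_j\cdot(s-s_0)\big).$$

The maximally sparse array for a narrow beam solves the following program, in which positions and shades are both free:

$$\min N\quad\text{such that}\quad F(s_0)=1,\quad |F(s)|\le\epsilon\ \text{ for }|s-s_0|\ge\Delta,\quad \sum_j|a_j|\le A. \tag{1}$$

We denote its value by $N(\Delta,\epsilon,A)$.

Leahy and Jeffs [1] posed the design of arbitrarily shaped arrays as a minimum order problem, with a constraint on the shade sum for stability. They wanted to know how many elements a beam requires and where to put them. Their $l_p$ searches treat individual instances on a grid of candidate positions. Here we estimate the optimum over all geometries and construct arrays whose exponent is nearly optimal.

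Classical low sidelobe designs, beginning with that of Dolph [2], use about $\Delta^{-m}$ elements, up to logarithmic factors. Thinning by unequal spacing [3], random placement [4] or almost difference sets [5] saves elements when higher sidelobes are acceptable. A random array, for example, has sidelobes of order at least $N^{-1/2}$. We work in the range $\epsilon\le\Delta^{m/2}$. There we know of no earlier design with bounded $A$, in any geometry, that lowers the exponent $m$.

Superdirective arrays give up the bound on $A$. Uzkov [6] showed that an endfire line array in space has optimal directivity $N^2$ in the limit of vanishing spacing, and Parsons [7] showed that the line is the best geometry in that limit. The shade sum is then unbounded. For beams formed in a plane, the same line array limit gives only $O(N)$ (the Chebyshev weight in [8]).

The arithmetic idea in our construction is due to Pohoata [9], who used it to solve the minimal distance problem for points and lines. In a totally real number field a nonzero square cannot have trace zero, and the field norm turns this fact into a separation of real numbers. We combine it with Meyer's cut-and-project sets [10], Gaussian lattice estimates of Banaszczyk's type [11], and a cascade over angular scales.

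The lower bound uses a positive kernel, as in the work of Kamae and Mendès France [12] and Konyagin [13] on forbidden differences and distances. Kuca, Orponen and Sahlsten [14] used parabolic rescaling for the related problem of sets whose differences avoid a parabola. Our treatment of complex shades adapts the principle that the phase of a measure becomes constant under magnification, used for example in [15].

Section 2 states the results, Section 3 describes the arrays, and Section 4 outlines the lower bound. Section 5 treats directivity and arrays of limited diameter. The main proofs are in the appendices.

## 2. Minimum Order From Array Depth

Take $s_0=(0,\dots,0,-1)$. Write $r=(w,z)$ and $s-s_0=(\xi,t)$, with $w,\xi\in\mathbb R^m$. Then

$$|s-s_0|^2=|\xi|^2+t^2=2t. \tag{2}$$

The letters $c,C$ denote positive constants that may change from line to line. In Theorem 1 and its proof they are absolute.

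A standard rank argument [16] shows why depth is needed. Suppose that all $z_j=0$ and $\epsilon\le\Delta^{m/2}$. Choose $J$ points $\xi_i$ in the ball of radius $1/2$, at mutual distance at least $\Delta$, with $c\Delta^{-m}\le J\le\Delta^{-m}$. The matrix with entries $\sum_j a_je(w_j\cdot(\xi_i-\xi_k))$ has rank at most $N$ and trace $J$. Its squared Frobenius norm is at most $J+J^2\epsilon^2\le2J$. Hence

$$N\ge J/2\ge c\Delta^{-m},$$

whatever the shades.

Call an array *positive* if its shades are positive and sum to one, and its positions and shades are symmetric about the origin. Such an array meets the last constraint of (1) with $A=1$, the smallest possible value. Put

$$L=\log\frac1\Delta,\qquad \Lambda=\log\log\frac1{\Delta\epsilon}.$$

**Theorem 1**

*For $0<\Delta,\epsilon\le1/4$ there is a positive array satisfying the constraints of (1) with*

$$N\le\Delta^{-m/2}\exp\big(C\sqrt{L\Lambda}+C\Lambda\big). \tag{3}$$

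*Its elements are at least a quarter wavelength apart, and they satisfy*

$$|w_j|\le C\Delta^{-1}\log\frac1{\Delta\epsilon},\qquad |z_j|\le C\Delta^{-4/3}\log\frac1{\Delta\epsilon}.$$

The converse needs only a bound on the total radiated power. Let $\sigma$ be the uniform probability measure on directions. The directivity is $D=|F(s_0)|^2/\int|F|^2d\sigma$.

**Theorem 2**

*Fix $A\ge1$ and $0<\gamma<0.4995$. There is $D_0$ such that every array with $F(s_0)=1$, $\sum|a_j|\le A$ and $D\ge D_0$ has $N>D^\gamma$ elements. The positions are arbitrary and the shades may be complex.*

If $\epsilon\le\Delta^{m/2}$, any feasible array for (1) has $\int|F|^2d\sigma\le CA^2\Delta^m$. The two theorems therefore give the following.

**Corollary 1**

*Fix $A\ge1$. If $\Delta\to0$ with $\epsilon\le\Delta^{m/2}$ and $\log(1/\epsilon)=\Delta^{-o(1)}$, then*

$$\Delta^{-0.4995m+o(1)}\le N(\Delta,\epsilon,A)\le\Delta^{-0.5m-o(1)}.$$

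In space, the count falls from $\Delta^{-2}$ to about $\Delta^{-1}$. For beams formed in the plane of the array, as in the ring example of [1], it falls from $\Delta^{-1}$ to about $\Delta^{-1/2}$.

## 3. Construction of the Arrays

A positive array has $|F|\le1$ everywhere. The product of two such responses is the response of another positive array, whose positions are the pairwise sums of the original positions. We may therefore suppress different rings of directions with different arrays and multiply the responses. The element count is at most the product of the counts.

### 3.1. Algebraic Integers and Combs

Let $d$ be a power of two, possibly $1$. Let $\mathcal O$ be the set of integer combinations of

$$c_0=1,\qquad c_k=2\cos\frac{k\pi}{2d}\quad(1\le k<d).$$

This is a ring of algebraic integers in the field $\mathbb Q(\cos(\pi/2d))$, which has degree $d$. The conjugates $\alpha^{(1)}=\alpha,\alpha^{(2)},\dots,\alpha^{(d)}$ of a field element are all real. One obtains $\alpha^{(l)}$ by replacing $\pi$ with $(2l-1)\pi$, so the conjugates form a discrete cosine transform of the coefficients.

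We use two standard facts. The norm of a nonzero algebraic integer is a nonzero integer, so

$$\prod_{l=1}^d|\alpha^{(l)}|\ge1\qquad(0\ne\alpha\in\mathcal O). \tag{4}$$

Also, cosine orthogonality gives

$$\sum_l c_j^{(l)}c_k^{(l)}=\begin{cases}d&j=k=0,\\2d&j=k\ge1,\\0&j\ne k.\end{cases} \tag{5}$$

In particular, the mean $\langle\alpha\rangle=d^{-1}\sum_l\alpha^{(l)}$ is the coefficient of $c_0$. It is an integer when $\alpha\in\mathcal O$.

A *comb* is a finite sum $G(u)=\sum_\beta g_\beta e(\beta u)$ with real frequencies and positive coefficients $g_\beta=g_{-\beta}$ summing to one. Choose an integer $p\ge1$ and tolerances $X_1,\dots,X_d>0$, and put $W=d+\log(1/\epsilon)$. We use the comb whose frequencies are the numbers

$$\beta=\frac{n_0}{pd}+\sum_{k=1}^{d-1}\frac{n_kc_k}{2d},\quad n_k\in\mathbb Z,\qquad\text{with}\quad Q(\beta):=\frac1W\sum_l\big(X_l\beta^{(l)}\big)^2\le W. \tag{6}$$

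Its coefficients are proportional to $e^{-\pi Q(\beta)}$.

**Lemma 1**

*Suppose $X=\prod_lX_l\le1$ and $0<\epsilon\le1/4$. The comb (6) has at most $p(6dW)^d/X$ frequencies. They have magnitude at most $W/X_1$ and mutual distance at least $(4pdW)^{-d}X/X_1$. If $|G(u)|>\epsilon$, then some $\alpha\in\mathcal O$ satisfies*

$$|\alpha-u|\le X_1,\qquad |\alpha^{(l)}|\le X_l\ \ (l\ge2),\qquad p\mid\langle\alpha\rangle.$$

For $d=p=1$ the frequencies are integers, and $G$ is the response of an ordinary line array with Gaussian shading.

### 3.2. Suppression of One Ring of Directions

We say that an array *suppresses* $[\theta',\theta]$ if $|F(s)|\le\epsilon$ whenever $\theta'\le|s-s_0|\le\theta$. Throughout, $0<\epsilon\le1/4$.

**Lemma 2A**

*Let $0<\theta'<\theta\le1$ and $W=1+\log(1/\epsilon)$. There is a positive array in $z=0$ that suppresses $[\theta',\theta]$ with at most $(24W\theta/\theta')^m$ elements. Its spacing is at least $1/(2\theta)$, and $|w_j|_\infty\le2W/\theta'$.*

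For $\theta'=\theta^3$ this conventional design costs about $\theta^{-2m}$ elements. The next lemma nearly halves the exponent when $d$ is large.

**Lemma 2B**

*Let $0<\theta\le3^{-d}$ and $W=d+\log(1/\epsilon)$. There is a positive array that suppresses $[\theta^3,\theta]$ with at most $(CdW)^{3d}\theta^{-m-2/d}$ elements. Its spacing is at least $(40dW)^{-d}\theta^{-2}$, and*

$$|w_j|_\infty\le2W\theta^{-3},\qquad |z_j|\le4W\theta^{-4}.$$

The array is a product of $m$ transverse combs and one axial comb. A large response forces the rescaled coordinates $\xi_i$ to be close to algebraic integers $\alpha_i$, and the rescaled $t$ to be close to an algebraic integer $\alpha_0$. Equation (2) gives $\alpha_0\approx\sum_{i\ge1}\alpha_i^2$, and (4) makes this an exact equality. The axial comb is chosen so that $\langle\alpha_0\rangle$ must then vanish. A sum of squares with mean zero is zero, so only the main lobe survives.

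### 3.3. The Design Procedure

Let $C_0$ be a sufficiently large absolute constant. The array of Theorem 1 is obtained as follows.

1) Put $\ell_i=3^{-i}L$ and $\theta_i=e^{-\ell_i}$, so that $\theta_0=\Delta$ and $\theta_{i-1}=\theta_i^3$. Let $k$ be the number of indices $i\ge1$ with $\ell_i\ge C_0\Lambda$.

2) For $1\le i\le k$, let $d_i$ be the largest power of two not exceeding $\sqrt{\ell_i/\Lambda}$. Suppress $[\theta_{i-1},\theta_i]$ by Lemma 2B with $d=d_i$. Call this array stage $i$.

3) Suppress $[\theta_k,1]$ by Lemma 2A.

4) Suppress $[1,2]$ by the axial line array $G(t/4)$, with $d=p=1$ and $X_1=1/9$.

5) Multiply all these responses.

Appendix A proves the lemmas and Theorem 1.

## 4. A Positive Kernel and the Lower Bound

Put $\kappa=0.4995m$ and define

$$\Phi(w,z)=\int_{\mathbb R^m}|\xi|^{\kappa-m}e^{-\pi|\xi|^2}\,e\big(w\cdot\xi+\tfrac12z|\xi|^2\big)\,d\xi. \tag{7}$$

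**Lemma 3**

*$\operatorname{Re}\Phi(w,z)>0$ for every $(w,z)$.*

The kernel is a superposition of plane waves on the paraboloid that approximates (2) near $s_0$. If an array has too few elements, there are many scales at which its shade mass grows slowly around a typical element. At one of those scales the local averages of the shade phases are also nearly constant. Lemma 3 then gives a test wave that has a substantial correlation with the array. This forces more radiated power than the assumed directivity permits.

Appendix B proves Theorem 2 from Lemma 3, and Appendix C proves Lemma 3.

The small gap in Corollary 1 comes from this lemma, which fails at $\kappa=m/2$ in space. The relevant boundary value is then a positive multiple of $\cos(x-\pi/4)J_0(x)$. This is negative between $3\pi/4=2.356\ldots$ and the first Bessel zero $2.404\ldots$.

## 5. Applications

### 5.1. Directivity With Positive Shades

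Apply Theorem 1 with $\epsilon=\Delta^{m/2}$, which gives $D\ge c\Delta^{-m}$. For a large element budget $N$, choose

$$\Delta^{-m/2}=N\exp\big(-C\sqrt{\log N\log\log N}\big),$$

with $C$ large enough that the bound (3) is at most $N$. Together with Theorem 2, this proves the following.

**Corollary 2**

*For all large $N$, in the plane and in space, there is a positive array with at most $N$ elements, at least a quarter wavelength apart, for which*

$$D\ge N^2\exp\big(-C\sqrt{\log N\log\log N}\big).$$

*For fixed $A$ and large $N$, every array with at most $N$ elements and $\sum|a_j|\le A|F(s_0)|$ has $D\le N^{2.003}$.*

Thus Uzkov's exponent is reached with all elements adding in phase in the look direction. In the plane, the exponent is twice that of the superdirective line array limit.

### 5.2. Arrays of Limited Diameter

The arrays of Theorem 1 may be longer than they are wide. A power saving remains if the diameter is held to the order used by a conventional array. Apply Theorem 1 with beam half-width $\Delta^{3/4}$, and multiply by the array of Lemma 2A for $[\Delta,\Delta^{3/4}]$. The exponents $3m/8$ and $m/4$ add.

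**Corollary 3**

*For $0<\Delta\le1/8$ and $0<\epsilon\le1/4$, the constraints of (1) can be met by a positive array of diameter at most $C\Delta^{-1}\log(1/(\Delta\epsilon))$ with*

$$N\le\Delta^{-5m/8}\exp\big(C\sqrt{L\Lambda}+C\Lambda\big).$$

We do not claim a minimum spacing or an optimal exponent in this corollary.

## 6. Conclusions

For a single narrow beam with sidelobes in the range of Corollary 1, free placement reduces the element count to about the square root of the count for a flat array facing the beam. Positive shades suffice. Complex shades of bounded sum cannot improve the exponent by more than $0.1\%$. We have not closed that gap, and Theorem 2 does not cover unbounded shade sums.

The results are asymptotic, and the overhead in (3) is too large for us to claim savings at ordinary array sizes. Position errors and relative shade errors of order $\epsilon$ change the response by $O(\epsilon)$. Finally, each geometry is designed for one look direction. A fully steerable version is impossible, since the optimal directivity of a fixed geometry averages to $N$ over all directions [17].

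## 8. Appendix A

**Lemma 1, Proof:**

1) Let $\rho(y)=e^{-\pi|y|^2}$. For a lattice $\Gamma\subset\mathbb R^d$, write $\rho(\Gamma)=\sum_{y\in\Gamma}\rho(y)$, and let $\Gamma^*$ be its dual. Poisson summation gives, for every $x$,

$$\sum_{y\in\Gamma}e^{-\pi|y-x|^2/2}\le\frac{2^{d/2}}{\det\Gamma}\sum_{v\in\Gamma^*}e^{-2\pi|v|^2}\le\frac{2^{d/2}}{\det\Gamma}\rho(\Gamma^*)=2^{d/2}\rho(\Gamma).$$

Consequently

$$\sum_{y\in\Gamma,\ |y-x|^2>W}\rho(y-x)\le\delta\rho(\Gamma),\qquad \delta=2^{d/2}e^{-\pi W/2}\le\epsilon/3. \tag{8}$$

2) Take

$$\Gamma=\big\{(\sqrt W\alpha^{(l)}/X_l)_{l=1}^d:\ \alpha\in\mathcal O,\ p\mid\langle\alpha\rangle\big\}.$$

By (5), $\Gamma^*$ consists of the vectors $v=(X_l\beta^{(l)}/\sqrt W)_l$, where $\beta$ has the form in (6) with arbitrary integers $n_k$. We have $|v|^2=Q(\beta)$. For $x=(\sqrt Wu/X_1,0,\dots,0)$, Poisson summation gives

$$\frac1{\rho(\Gamma^*)}\sum_{v\in\Gamma^*}\rho(v)e(\beta u)=\frac1{\rho(\Gamma)}\sum_{y\in\Gamma}\rho(y-x). \tag{9}$$

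3) Suppose that no $\alpha$ has the properties in the lemma. Then $|y-x|^2>W$ for every $y\in\Gamma$, so (9) lies in $[0,\delta]$. By (8) applied to $\Gamma^*$, the terms on the left with $Q(\beta)>W$ have total weight at most $\delta$. Deleting them and renormalizing gives $|G(u)|\le2\delta/(1-\delta)\le\epsilon$.

4) Every frequency satisfies $|\beta^{(l)}|\le W/X_l$ for all $l$, which includes the magnitude bound. Divide each side of this box into $q=\lceil5dWX^{-1/d}\rceil$ equal parts.

The frequencies lie in at most $p$ cosets of $\mathcal O/(2d)$. Suppose that $\beta,\beta'$ share a coset and a small box. Then $2d(\beta-\beta')\in\mathcal O$, and the product of the magnitudes of its conjugates is at most $(4dW/q)^d/X<1$. By (4), $\beta=\beta'$. There are therefore at most $pq^d\le p(6dW)^d/X$ frequencies.

5) For any two distinct frequencies, (4) applied to $2pd(\beta-\beta')$ gives

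$$|\beta-\beta'|\ge(2pd)^{-d}\prod_{l\ge2}\frac{X_l}{2W}\ge(4pdW)^{-d}\frac X{X_1}.$$

**Q.E.D.**

**Lemma 2A, Proof:**

1) If $|s-s_0|\le1$, then (2) gives $|s-s_0|^2=|\xi|^2/(1-t/2)\le\frac43|\xi|^2$. Since $m\le2$,

$$|s-s_0|\le1\ \text{ and }\ |\xi|_\infty\le\theta'/2\quad\Longrightarrow\quad|s-s_0|<\theta'. \tag{10}$$

2) Let $G$ be the comb with $d=p=1$ and $X_1=\theta'/(4\theta)$, and put $F(s)=\prod_{i=1}^mG(\xi_i/(2\theta))$. Suppose that $|s-s_0|\le\theta$ and $|F(s)|>\epsilon$. Each argument $\xi_i/(2\theta)$ lies in $[-1/2,1/2]$ and within $X_1$ of an integer. Hence $|\xi_i|\le\theta'/2$, and (10) applies.

3) The count and size follow from Lemma 1. The spacing follows because the frequencies are integers. **Q.E.D.**

**Lemma 2B, Proof:**

1) Put

$$K=2\theta^{-2},\qquad H=\tfrac13K^{1/(2d)}\ge1,\qquad\eta=H/K.$$

Let $G_1$ be the comb with $p=1$ and tolerances $(\eta,H,\dots,H)$. Let $G_2$ be the comb with $p=\lceil9H^2\rceil\le10H^2$ and tolerances $(H\eta,H^2,\dots,H^2)$. The products of the tolerances are $3^{-d}K^{-1/2}$ and $9^{-d}$, so Lemma 1 applies to both.

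2) Define

$$F(s)=G_2(u)\prod_{i=1}^mG_1(x_i),\qquad x_i=\frac{H\xi_i}\theta,\quad u=\frac{2H^2t}{\theta^2}.$$

This is the response of a positive array. Its transverse coordinates are the frequencies of $G_1$ multiplied by $H/\theta$. Its axial coordinates are the frequencies of $G_2$ multiplied by $2H^2/\theta^2$.

3) Suppose that $|s-s_0|\le\theta$ and $|F(s)|>\epsilon$. By (2),

$$|x_i|\le H,\qquad 0\le u-\sum_ix_i^2=\frac{H^2t^2}{\theta^2}\le\frac{H^2\theta^2}4=\frac{H\eta}2.$$

Every factor of $F$ exceeds $\epsilon$ in magnitude. Lemma 1 therefore supplies $\alpha_0,\alpha_1,\dots,\alpha_m\in\mathcal O$ such that, for $1\le i\le m$ and $l\ge2$,

$$|\alpha_i-x_i|\le\eta,\quad|\alpha_i^{(l)}|\le H,\qquad|\alpha_0-u|\le H\eta,\quad|\alpha_0^{(l)}|\le H^2.$$

Moreover, $\lceil9H^2\rceil$ divides $\langle\alpha_0\rangle$.

4) Let $\nu=\alpha_0-\sum_{i=1}^m\alpha_i^2\in\mathcal O$. Since $m\le2$ and $\eta\le H$,

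$$|\nu|\le\tfrac32H\eta+m\eta(2H+\eta)\le8H\eta,\qquad|\nu^{(l)}|\le3H^2\quad(l\ge2).$$

It follows that

$$\prod_l|\nu^{(l)}|\le8\cdot3^{d-1}\frac{H^{2d}}K=\frac8{3^{d+1}}<1.$$

By (4), $\nu=0$.

5) For $i\ge1$, every conjugate of $\alpha_i$ has magnitude at most $2H$. Hence

$$0\le\langle\alpha_0\rangle=\frac1d\sum_{i=1}^m\sum_{l=1}^d\big(\alpha_i^{(l)}\big)^2\le8H^2.$$

The divisibility in 3) forces $\langle\alpha_0\rangle=0$, and so $\alpha_1=\dots=\alpha_m=0$. Thus $|\xi_i|\le\theta\eta/H=\theta^3/2$. By (10), $|s-s_0|<\theta^3$. This proves that $[\theta^3,\theta]$ is suppressed.

6) By Lemma 1, the number of elements is at most

$$\big[(18dW)^dK^{1/2}\big]^m\cdot10H^2(54dW)^d\le(CdW)^{3d}\theta^{-m-2/d}.$$

The transverse coordinates are bounded by $WK/\theta$, and the axial coordinates by $2WK/\theta^2$. Distinct transverse coordinates differ by at least $(12dW)^{-d}K^{1/2}/\theta$. Distinct axial coordinates differ by at least $2(40dW)^{-d}\theta^{-2}$. These bounds give the stated size and spacing. **Q.E.D.**

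**Theorem 1, Proof:**

1) Follow Section 3.3 with $C_0\ge4$, and note that $\Lambda\ge1$. For $1\le i\le k$ we have $d_i\le\sqrt{\ell_i}$ and $\ell_i\ge4$. Thus $3^{d_i}\le e^{\ell_i}$, and Lemma 2B applies.

If $|s-s_0|\ge1$, then $t/4\in[1/8,1/2]$, so the last comb suppresses $[1,2]$. The product is therefore a positive array that suppresses $[\Delta,2]$.

2) Every value of $d$ and $W$ used is at most $e^\Lambda$. Since $d_i$ is within a factor of two of $\sqrt{\ell_i/\Lambda}$, stage $i$ has at most

$$\exp\big(m\ell_i+C\sqrt{\ell_i\Lambda}\big)$$

elements. Its spacing is at least $\exp(2\ell_i-C\sqrt{\ell_i\Lambda})$. Here $C$ does not depend on $C_0$.

3) Since $\ell_k<3C_0\Lambda$, the product of the last two arrays has at most $\exp(CC_0\Lambda)$ elements. Also,

$$\sum_{i\ge1}\ell_i=L/2,\qquad\sum_{i\ge1}\sqrt{\ell_i}\le C\sqrt L.$$

Multiplying the counts gives (3). Adding the coordinate bounds of the factors gives $|w_j|\le Ce^\Lambda\Delta^{-1}$ and $|z_j|\le Ce^\Lambda\Delta^{-4/3}$.

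4) The product of the last two arrays lies on $(\frac12\mathbb Z)^m\times\frac14\mathbb Z$, so its spacing is at least $1/4$. Multiply in the stages in the order $k,k-1,\dots,1$. Just before stage $i$ is included, the diameter is at most $C\exp(\Lambda+4\ell_i/3)$. Since $\ell_i\ge C_0\Lambda$, the spacing of stage $i$ exceeds this diameter by at least $1$ when $C_0$ is large. The translated copies are therefore at least $1$ apart, and spacing at least $1/4$ is preserved. **Q.E.D.**

## 9. Appendix B

Put $\kappa_1=m\gamma$ and fix $\kappa_2$ with $\kappa_1<\kappa_2<\kappa$. Constants in this appendix may depend on these numbers. Define

$$\|(w,z)\|=\max(|w|_\infty,|z|^{1/2}),\qquad\theta\circ(w,z)=(\theta w,\theta^2z).$$

Let $B(r,R)$ be the closed ball for this distance, and write $B_R=B(0,R)$. Call a positive measure $\lambda$ *thin* if

$$\lambda(B_1)=1,\qquad\lambda(B_{2^i})\le2^{i\kappa_2}\quad\text{for all integers }i\ge0.$$

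Let $\tau(\xi)=1-\sqrt{1-|\xi|^2}$, so that (2) reads $t=\tau(\xi)$ near $s_0$. For smooth compactly supported $g$ and small $\theta>0$, put

$$E_\theta g(w,z)=\int g(\xi)\,e\big(w\cdot\xi+z\theta^{-2}\tau(\theta\xi)\big)\,d\xi.$$

Define $E_0g$ by replacing $\theta^{-2}\tau(\theta\xi)$ with its limit $|\xi|^2/2$.

**Lemma 4**

*There is a smooth compactly supported $g$ with the following property. For every $0<\delta<1$ there are a continuous compactly supported $\psi$ and a number $\theta_*>0$ such that*

$$\operatorname{Re}\int\psi\,d\lambda\ge1,\qquad\int|E_\theta g-\psi|\,d\lambda\le\delta$$

*for all thin $\lambda$ and all $0\le\theta\le\theta_*$.*

**Proof:**

1) On a fixed compact set, $\theta^{-2}\tau(\theta\xi)$ converges to $|\xi|^2/2$ with all derivatives. The Fourier decay estimate for surfaces of nonzero curvature [18, Chapter VIII] gives $|E_\theta g(r)|\le C_g(1+|r|)^{-m/2}$, uniformly for small $\theta\ge0$. After enlarging $C_g$,

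$$|E_\theta g(r)|\le C_g(1+\|r\|)^{-m/2}. \tag{11}$$

For a fixed support, $C_g$ is at most a constant times the supremum of finitely many derivatives of $g$, including $g$ itself.

2) Since $\kappa_2<m/2$, summing over dyadic shells gives, for thin $\lambda$, $i\ge0$ and $R\ge1$,

$$\int(1+2^{-i}\|r\|)^{-m/2}d\lambda\le C2^{i\kappa_2},\qquad\int_{\|r\|>R}(1+\|r\|)^{-m/2}d\lambda\le CR^{\kappa_2-m/2}. \tag{12}$$

3) Choose a smooth $\chi$ supported in an annulus, with $\sum_{i\in\mathbb Z}\chi(2^i\xi)=1$ for $\xi\ne0$. Inserting this sum in (7) gives $\Phi=\sum_i\Phi_i$, where

$$\Phi_i(r)=2^{-i\kappa}E_0g_i(2^{-i}\circ r),\qquad g_i(\xi)=|\xi|^{\kappa-m}e^{-\pi4^{-i}|\xi|^2}\chi(\xi).$$

Each derivative of $g_i$ is bounded uniformly for $i\ge0$, and is $O(4^i)$ for $i<0$. By (11) and (12),

$$\int|\Phi_i|\,d\lambda\le C2^{-|i|(\kappa-\kappa_2)}.$$

4) Lemma 3 gives $\operatorname{Re}\int\Phi\,d\lambda\ge\min_{B_1}\operatorname{Re}\Phi>0$. By 3), a suitable multiple of a finite partial sum of the $\Phi_i$ has the form $E_0g$ and satisfies $\operatorname{Re}\int E_0g\,d\lambda\ge2$ for every thin $\lambda$. This fixes $g$.

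5) Let $\psi$ be $E_0g$ times a continuous compactly supported cutoff, with values in $[0,1]$, that equals one on $B_R$. For large $R$, (11) and (12) bound the integral of $|E_\theta g-\psi|$ outside $B_R$ by $\delta/2$. On $B_R$ we have $E_\theta g\to E_0g$ uniformly, and $\lambda(B_R)\le(2R)^{\kappa_2}$. This proves the second assertion. Its case $\theta=0$, together with 4), proves the first. **Q.E.D.**

**Theorem 2, Proof:**

1) Suppose that $N\le D^\gamma$, and put $J=\lfloor m^{-1}\log_2D\rfloor$. Then $N\le2^{\kappa_1(J+1)}$. Discard zero shades and define

$$A_0=\sum_j|a_j|\in[1,A],\qquad p_j=\frac{|a_j|}{A_0},\qquad f(j)=\frac{a_j}{|a_j|},\qquad M_j(k)=\sum_{r_l\in B(r_j,2^k)}p_l.$$

Apply Lemma 4 with $\delta=1/(12A)$, and choose an integer $T\ge0$ such that $\psi$ is supported in $B_{2^T}$. We will choose a large integer $U$, independently of the array, and then take $J$ large.

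2) For $0\le k\le J$, let $\mathcal D_k$ be the nested grids of half-open boxes with transverse sides $2^k$ and axial side $4^k$. Translate all the grids by one random vector, uniform in a box of $\mathcal D_J$.

Let $f_k(j)$ be the $p$-weighted average of $f$ over the box of $\mathcal D_k$ containing $r_j$. For each translation, the sequence $1/A_0,f_J,f_{J-1},\dots,f_0$ is a martingale under $p$, bounded in magnitude by one.

3) Independently choose $j$ with law $p$ and $k$ uniformly in $\{0,\dots,J-1\}$. We claim that, with positive probability, $U\le k\le J-U$ and all of the following hold:

- (a) $M_j(k)\ge2^{\kappa_2(k-J)}$, and $M_j(k+i)\le2^{i\kappa_2}M_j(k)$ for all $i\ge0$.
- (b) $\operatorname{Re}f_{k+U}(j)\ge1/(2A)$.
- (c) $B(r_j,2^{k+T})$ lies in one box of $\mathcal D_{k+U}$.
- (d) $\sum_{r_l\in B(r_j,2^{k+T})}p_l\,|f_{k-U}(l)-f_{k+U}(l)|\le2^{-U}M_j(k+T)$.

Steps 4) to 6) prove the claim.

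4) Let $q$ be the probability that the real part of the martingale never falls below $1/(2A)$. Stopping at the first such fall gives $1/A\le1/A_0\le q+1/(2A)$. Thus $q\ge1/(2A)$.

The indices with $p_j<1/(4AN)$ have total probability at most $1/(4A)$. With probability at least $1/(4A)$, therefore, $p_j\ge1/(4AN)$ and $\operatorname{Re}f_i(j)\ge1/(2A)$ for every $i$.

5) For such a $j$, define on the nonnegative integers

$$v(k)=\log_2M_j(k)+\kappa_2(J-k),\qquad V(k)=\max_{i\ge k}v(i).$$

Then $V(0)\ge(\kappa_2-\kappa_1)J-\log_2(8A)$ and $V(J)\le0$. If $V(k)>V(k+1)$, then $V(k)=v(k)$, and the drop is at most $v(k)-v(k+1)\le\kappa_2<1$.

Hence at least $V(0)$ indices $k<J$ satisfy $v(k)=V(k)>0$. Each of them satisfies (a). For $J$ large in terms of $U$, it follows that

$$\Pr\{U\le k\le J-U,\ \text{(a)},\ \text{(b)}\}\ge c_*:=\frac{\kappa_2-\kappa_1}{8A}.$$

6) For each $j$ and each $k$ with $U\le k\le J-U$, the random translation makes (c) fail with probability at most $C2^{T-U}$.

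To treat (d), put $h_k=|f_{k-U}-f_{k+U}|$. Orthogonality of martingale differences gives

$$\sum_{k=U}^{J-U}\sum_lp_lh_k(l)^2\le2U.$$

A ball of radius $R$ is a union of $2^{m+1}$ boxes, each of diameter at most $R$ in the distance $\|\cdot\|$. Therefore, for every $l$,

$$\sum_{j:\ r_j\in B(r_l,2^{k+T})}\frac{p_j}{M_j(k+T)}\le2^{m+1}.$$

Divide the left side of (d) by $M_j(k+T)$ and average over $j$. By the last inequality, the result is at most $2^{m+1}\sum_lp_lh_k(l)$. The Markov and Cauchy–Schwarz inequalities now give

$$\Pr\{U\le k\le J-U,\ \text{(d) fails}\}\le2^{U+m+1}\sqrt{2U/J}.$$

For $U$ large and then $J$ large, the two failure probabilities sum to less than $c_*$. This proves the claim.

7) Fix a translation and indices $j,k$ as in the claim, and put $\theta=2^{-k}$. Let $\lambda$ place mass $p_l/M_j(k)$ at $\theta\circ(r_l-r_j)$ for each $l$. It is thin by (a). We regard $f$ and the $f_i$ as functions on these labelled atoms.

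When $U$ is large, each of the following successive replacements changes $\int fE_\theta g\,d\lambda$ by at most $\delta$.

- Replace $E_\theta g$ by $\psi$. Lemma 4 applies because $\theta\le2^{-U}$.
- Replace $f$ by $f_{k-U}$. Their difference has mean zero on each rescaled box of $\mathcal D_{k-U}$, and these boxes have diameter at most $2^{-U}$. The function $\psi$ is uniformly continuous, and the boxes meeting its support have total mass at most $2^{(T+1)\kappa_2}$.
- Replace $f_{k-U}$ by $f_{k+U}$. By (a) and (d), the error is at most $2^{-U}2^{T\kappa_2}\sup|\psi|$.

By (c), the resulting integral is $f_{k+U}(j)\int\psi\,d\lambda$. Condition (b) and Lemma 4 then give

$$\Big|\int fE_\theta g\,d\lambda\Big|\ge\frac1{2A}-3\delta=\frac1{4A}. \tag{13}$$

8) Let $s(\xi)=s_0+(\theta\xi,\tau(\theta\xi))$, which is a unit vector. Expanding the definitions gives

$$A_0M_j(k)\int fE_\theta g\,d\lambda=\int g(\xi)\,e\big(-r_j\cdot(s(\xi)-s_0)\big)F(s(\xi))\,d\xi.$$

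By Cauchy–Schwarz, the right side has magnitude at most $C(\theta^mD)^{-1/2}\le C2^{(k-J)m/2}$, where $C$ depends only on $g$. Using (a) and $k\le J-U$, we obtain

$$\Big|\int fE_\theta g\,d\lambda\Big|\le C2^{-U(m/2-\kappa_2)}.$$

For large $U$ this contradicts (13). All the requirements on $U$, and then on $J$, depend only on $A$, $\gamma$ and $m$. **Q.E.D.**

## 10. Appendix C

**Lemma 3, Proof:**

1) Put $a=\kappa/2=0.24975m$ and $b=(m-\kappa)/2=0.25025m$. Let $Y$ have the beta density proportional to $u^{a-1}(1-u)^{b-1}$ on $(0,1)$. For $\zeta>0$, writing $|\xi|^{-2b}$ as a mixture of Gaussians gives

$$\int|\xi|^{-2b}e^{-\pi\zeta|\xi|^2}e(w\cdot\xi)\,d\xi=\frac{\pi^b}{\Gamma(b)}\int_0^\infty\frac{v^{b-1}e^{-\pi|w|^2/(v+\zeta)}}{(v+\zeta)^{m/2}}\,dv=c\,\zeta^{-a}\,\mathbb E\,e^{-\pi|w|^2Y/\zeta}.$$

The last equality uses the substitution $u=\zeta/(v+\zeta)$. By analytic continuation, the outer expressions agree for $\operatorname{Re}\zeta>0$. At $\zeta=1-iz$ they equal $\Phi(w,z)$.

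The case $w=0$ follows because $a<1$. For $w\ne0$ it suffices to show that

$$h(\omega)=\omega^a\,\mathbb E\,e^{-\omega Y}$$

has positive real part when $\operatorname{Re}\omega>0$.

2) In the closed right half-plane, $h$ is continuous and $|h(\omega)|\le|\omega|^a$. If $\operatorname{Re}h\ge0$ on the imaginary axis, the Phragmén–Lindelöf theorem applied to $e^{-h}$ gives $\operatorname{Re}h\ge0$ throughout. Since $h(1)>0$, the minimum principle makes the inequality strict in the interior.

By conjugation symmetry, it remains to prove $\operatorname{Re}h(iy)\ge0$ for $y>0$. Put $y_0=3.4$ if $m=1$, and $y_0=3.9$ if $m=2$.

3) Suppose $y\le\pi a$. Then $|\pi a/2-yY|\le\pi a/2<\pi/2$, so

$$y^{-a}\operatorname{Re}h(iy)=\mathbb E\cos(\pi a/2-yY)>0.$$

4) Suppose $\pi a\le y\le y_0$. Put $x=y/2$, $Z=2Y-1$ and $\phi=x-\pi a/2\in[0,\pi/2)$. Then

$$y^{-a}\operatorname{Re}h(iy)=\cos\phi\;\mathbb E\cos(xZ)-\sin\phi\;\mathbb E\sin(xZ).$$

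Since $a<b$, the density of $Z$ at $-u$ is at least its density at $u$ for $0<u<1$. As $x<\pi$, this gives $\mathbb E\sin(xZ)\le0$. The beta moments give $\mathbb EZ^2\le2/(m+2)+10^{-6}$. Hence

$$\mathbb E\cos(xZ)\ge1-\tfrac18y_0^2\,\mathbb EZ^2>0.03,$$

and again $\operatorname{Re}h(iy)>0$.

5) Suppose $y\ge y_0$. In the beta integral for $h(iy)$, move the path from $[0,1]$ to the downward vertical rays from $0$ and $1$. For a real $\vartheta$, this gives

$$\frac{\Gamma(a)\Gamma(b)}{\Gamma(a+b)}\,y^{-a}h(iy)=\int_0^\infty e^{-yv}v^{a-1}(1+iv)^{b-1}dv+e^{i\vartheta}\int_0^\infty e^{-yv}v^{b-1}(1-iv)^{a-1}dv.$$

Let $P$ be a product of independent gamma variables of unit scale with shapes $a$ and $1-b$. Define $P'$ in the same way with shapes $b$ and $1-a$. Put $S=\mathbb E\,e^{-iP/y}$ and $S'=\mathbb E\,e^{-iP'/y}$. The two integrals equal $\Gamma(a)y^{-a}S$ and $\Gamma(b)y^{-b}\overline{S'}$. It therefore suffices to prove

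$$\frac{\Gamma(a)}{\Gamma(b)}\,y^{b-a}\operatorname{Re}S\ge|S'|. \tag{14}$$

6) We have $\mathbb EP=a(1-b)$ and $\mathbb EP^2=a(a+1)(1-b)(2-b)$. For both values of $m$,

$$\operatorname{Re}S\ge1-\frac{\mathbb EP^2}{2y_0^2}\ge0.98,\qquad|\operatorname{Im}S|\le\frac{a(1-b)}{y_0}.$$

Each shape in $P'$ exceeds the corresponding shape in $P$. We may thus couple the variables so that $P'\ge P$, which gives

$$|S'-S|\le\frac{\mathbb EP'-\mathbb EP}y=\frac{b-a}y.$$

Using $|S|\le\operatorname{Re}S+(\operatorname{Im}S)^2/(2\operatorname{Re}S)$, we obtain

$$\frac{|S'|}{\operatorname{Re}S}\le1+\frac{a^2(1-b)^2}{2(0.98y_0)^2}+\frac{b-a}{0.98y_0}\le\begin{cases}1.0018&m=1,\\1.0025&m=2.\end{cases}$$

7) For $0<x\le b$, the standard bound $\Gamma'(1+x)/\Gamma(1+x)\le\log(1+x)\le x$ gives $\Gamma'(x)/\Gamma(x)\le b-1/b$. Therefore

$$\frac{\Gamma(a)}{\Gamma(b)}\,y^{b-a}\ge1+(b-a)\Big(\frac1b-b+\log y_0\Big)\ge\begin{cases}1.0024&m=1,\\1.0028&m=2.\end{cases}$$

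Comparison with 6) proves (14). **Q.E.D.**
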